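# Higher-Order Discretization for Constrained Routing over Exponentially Many Random Hops

Claude

*Autonomous unpublished manuscript*

**Abstract**— Rounding link delays down creates an error of order $L$ on a path of $L$ hops. The randomized discretization of Chen, Song and Sahni reduces it to order $\sqrt L$. We show that these are the first two members of a sequence of discretizations. The member of order $q$ is a linear program whose grid needs $\Theta(L^{1/(q+1)})$ points per metric, for fixed $q$, accuracy and number of metrics. When $q$ grows like $\log L$, logarithmically many points suffice.

The result covers adaptive routing with $k$ random, signed link metrics whose running sums must lie in given windows at every hop. Here $L$ bounds the expected number of hops. For fixed $k$, nonnegative costs and explicitly listed rational distributions, we compute a randomized routing policy in time polynomial in the input length, $1/\varepsilon$, $\log L$ and $\log(1/\eta)$. Its expected cost is at most the optimum. It widens the windows by at most an $\varepsilon$ fraction of the metric range and exceeds the permitted loss probability by at most $\eta$. The earlier schemes known to us take time polynomial in $L$.

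## I. INTRODUCTION

Many service guarantees restrict a quantity that accumulates along a route. End-to-end delay only grows. The content of a jitter buffer, the offset of a clock and the charge of a battery move in both directions, often at random, and must stay within bounds throughout. It may then be useful to visit a node many times, and the best route can be exponentially longer than the description of the network.

For nonnegative deterministic delays, the problem is well understood. Hassin [2] and Goel et al. [3] gave approximation schemes based on scaling and rounding. Chen, Song and Sahni [1] identified the accumulation of rounding errors as the source of their high running time. They proposed rounding at random, so that the error on a fixed path grows only as the square root of its length. Ashvinkumar, Bernstein and Karczmarz [4] improved the worst-case time when both cost and delay are approximated. Ashvinkumar [5] then achieved near-linear time by replacing each weight with a Poisson variable, drawn when the link is crossed. The accumulated variance is controlled by the total weight of the path, an argument that requires nonnegative weights.

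Less is known for signed or random metrics. With one signed deterministic metric, exact feasibility is PSPACE-complete [6], and it remains so when a prescribed amount of violation is permitted [7]. For random signed metrics, McMahan and Zhu [8] obtain optimal value with slightly relaxed bounds, which hold with probability one. Halman et al. [9] give approximation schemes for monotone or convex stochastic programs with a scalar state. These algorithms divide the allowed error among the steps, and their running times are polynomial in the number of steps.

Rounding down preserves no moment of a link metric, and randomized rounding preserves the mean. We ask what comes next: *can a discretization preserve more moments, and can the dependence on the route length be made logarithmic in this way?* No rounding preserves both mean and variance, since rounding a constant at random adds variance. Our solution is to add noise with the same moments to both sides of the flow conservation equations. The results are as follows.

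- Order $q$ works with $O\big((q+1)(kL/\eta)^{1/(q+1)}/\varepsilon\big)$ grid points per metric (Theorem 1). For each fixed $q$, the exponent of $L$ is tight for this discretization (Theorem 3).
- Logarithmic order gives the approximation scheme stated in the abstract (Theorem 2). At the price of an extra loss probability $\eta$, which may be exponentially small, the dependence on $L$ falls from polynomial to polylogarithmic. No monotonicity or convexity is assumed.

Several ingredients are classical. That a sum of uniform dithers makes the low moments of a quantization error independent of the input is known in signal processing [10], [11]. Flow programs for constrained decision processes are standard [12]. They have been approximated by splines [13] and by moment conditions [14], and moment matching has been used for state aggregation [15]. The dual of our program is a spline program of this general kind. Averaging over small translations in order to gain smoothness goes back at least to Krylov [16]. Our contribution is a combination whose error per hop is exponentially small in the order, and which yields an executable policy. We know of no earlier bound that is polynomial in $\log L$ for the problem with random links.

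## II. PROBLEM DEFINITION AND EXISTING DISCRETIZATION APPROACHES

A network has $n$ nodes, $m$ links, a source $s$, and a destination $t\ne s$ that no link leaves. Each link $e$ has a tail node, a cost $c(e)\ge0$, and a *window* $B(e)$, which is a closed box in $[0,r]^k$. Crossing $e$ produces a random pair $(h(e),d(e))$, consisting of the next node and an increment in $\mathbb R^k$. The pair is drawn from a distribution attached to $e$, independently at every crossing. An ordinary link has constant $h(e)$. In general, the network is a Markov decision process with $k$ additive counters.

A packet starts at $s$ with *level* $x_0\in[0,r]^k$, and every increment is added to its level. A *policy* $\pi$ observes the history and, possibly at random, either selects a link leaving the current node or drops the packet. The process ends when the packet is dropped or reaches $t$.

The policy is *$\varepsilon$-feasible* if it selects $e$ only at levels within $\ell_\infty$-distance $\varepsilon r$ of $B(e)$. It is *feasible* if this holds with $\varepsilon=0$. Let $f_e(\pi)$ be the expected number of crossings of $e$, and put
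$$l(\pi)=\sum_e f_e(\pi),\qquad c(\pi)=\sum_e c(e)f_e(\pi).$$
Let $\mathrm{loss}(\pi)$ be the probability that the packet does not reach $t$.

Given $L\ge1$ and $\rho\in[0,1]$, a policy is *admissible* if it is feasible, $l(\pi)\le L$ and $\mathrm{loss}(\pi)\le\rho$. For $\varepsilon,\eta\in(0,1]$, an *$(\varepsilon,\eta)$-approximation* is an $\varepsilon$-feasible policy $\hat\pi$ with
$$l(\hat\pi)\le L,\qquad \mathrm{loss}(\hat\pi)\le\rho+\eta,\qquad c(\hat\pi)\le c(\pi)\ \text{ for every admissible }\pi .$$
An algorithm must return such a policy or correctly report that no admissible policy exists.

We assume that increments lie in $[-4r,4r]^k$. A larger coordinate can be clipped, because the packet leaves every widened window either way. An instance is *explicit* if all distributions are finite lists and all numbers are rationals written in binary.

The delay-constrained least-cost problem of [1], for one destination, has $k=1$, deterministic nonnegative increments, $B(e)=[0,r-d(e)]$ and $\rho=0$. There $L=n$ suffices. In contrast, consider a loop with fair increments $\pm1$, initial level $r/2$, and a link to $t$ with window $\{r\}$. By Wald's identity, delivery with constant probability takes $\Omega(r^2)$ hops in expectation, even for $\varepsilon=1/4$.

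A discretization chooses an integer $\lambda$ and multiplies all levels by $\lambda/r$. **From now on we use these units**, so that $r=\lambda$ and the grid is $\mathbb Z^k$. Two existing roundings of a number $x$ are the following.

**Round to floor (RTF)** [3]: use $\lfloor x\rfloor$.

**Round randomly (RR)** [1]: use $\lfloor x+U\rfloor$, where $U$ is uniform on $[0,1)$.

Changing the distribution of the rounding does not improve on RR. Take any rounding that commutes with integer shifts, and apply it independently to $L$ increments alternating between $1/2$ and $-1/2$. The errors are identically distributed and have absolute value at least $1/2$. Their sum therefore has mean square at least $L/4$.

## III. HIGHER-ORDER DISCRETIZATION

Fix an integer $q\ge0$ and write $p=q+1$.

**Round with order $q$:** with $U_1,\dots,U_q$ independent and uniform on $[0,1)$, let
$$R(x)=\lfloor x+U_1+\dots+U_q\rfloor,\qquad \Delta(x)=R(x)-x\in(-1,q]. \tag{1}$$
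The coordinates of a vector are rounded independently. Order 0 is RTF and order 1 is RR. For $q\ge2$, even an integer is moved by the rounding. We therefore round the level of a packet both when it arrives at a node and when it leaves, and compare the two results.

Let $a$ be a positive integer with $\lambda\ge8pa$. Let $K_1$ be the density of a sum of $p+2$ independent uniform variables on $[-a/2,a/2]$. It vanishes outside $[-w,w]$, where $w=(p+2)a/2$. Put $K(z)=\prod_{\ell=1}^kK_1(z_\ell)$. A half-open interval of length $a$ contains exactly $a$ integers, so
$$\sum_{i\in\mathbb Z^k}K(i+z)=1\quad\text{for all }z. \tag{2}$$

There is a variable $y(e,i)\ge0$ for each link $e$ and each grid point $i$ within distance $w$ of $B(e)$. Write $f_e(y)=\sum_i y(e,i)$ and $P_d(i,j)=\Pr[R(i+d)=j]$. For a node $v$ and a grid point $j$, define
$$\mathrm{out}(v,j)=\sum_{e\text{ leaving }v}\ \sum_i y(e,i)P_0(i,j),$$
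$$\mathrm{in}(v,j)=\mathbf 1_{v=s}\sum_iK(i-x_0)P_0(i,j)+\sum_{e,i}y(e,i)\,\mathbb E\big[\mathbf 1_{h(e)=v}P_{d(e)}(i,j)\big],$$
$$\mathrm{exc}(y)=\sum_{v\ne t}\sum_j\big(\mathrm{in}(v,j)-\mathrm{out}(v,j)\big)^+ .$$
The *program of order $q$* is
$$\min\sum_ec(e)f_e(y)\quad\text{subject to}\quad y\ge0,\quad\sum_ef_e(y)\le L,\quad\mathrm{exc}(y)\le\rho+\eta/2. \tag{3}$$
With one auxiliary variable for each positive part, this is a linear program with $(m+n)\,O(\lambda)^k$ variables and constraints.

For $q\le1$, $P_0$ is the identity, and (3) is a flow problem in the usual table indexed by nodes and rounded levels. The rounding is drawn at each crossing, as in [5], whereas [1] draws it once before optimizing. For $q\ge2$, the program no longer describes a rounded network.

**Lemma 1:** For $x\in\mathbb R$, the law of $\Delta(x)$ depends only on $x$ modulo 1. The moments $\mathbb E\,\Delta(x)^j$ with $j\le q$ do not depend on $x$. The moment $\mathbb E\,\Delta(x)^p$ is not constant in $x$.

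*Proof:* The first claim follows from (1). The function $M_j(x)=\mathbb E\,\Delta(x)^j$ is thus periodic, and it is bounded and right-continuous. We compute its Fourier coefficients.

Let $X$ be uniform on $[0,1)$ and independent of $W=U_1+\dots+U_q$. The fractional part $U_0$ of $X+W$ is uniform and independent of $W$. The variable $T=\Delta(X)$ equals $W-U_0$, and $X\equiv-T$ modulo 1. Hence, for integer $\nu$,
$$\int_0^1M_j(x)\exp(2\pi\mathrm i\nu x)\,dx=\mathbb E\big[T^j\exp(-2\pi\mathrm i\nu T)\big].$$
Up to a nonzero factor, this is the $j$th derivative at $-2\pi\nu$ of the characteristic function of $T$. Since $T$ is a sum of $p$ independent uniform variables on unit intervals, that function has a zero of order exactly $p$ there whenever $\nu\ne0$. The nonconstant Fourier coefficients therefore vanish for $j\le q$ and do not vanish for $j=p$. ∎

For a fixed vector $d$, define
$$H_d(z)=\mathbb E\,K(z-\Delta(d)),\qquad H=H_0,\qquad\delta=k(30/a)^p .$$
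Every $H_d$ is nonnegative, satisfies (2), and vanishes when $\|z\|_\infty>w+p$. Since $R(i+d)$ has the law of $i+d+\Delta(d)$ for every grid point $i$,
$$\sum_iK(i-x)P_d(i,j)=H_d(j-x-d), \tag{4}$$
$$\sum_jP_d(i,j)K(z-j)=H_d(z-i-d). \tag{5}$$

**Lemma 2:** For all $d,z\in\mathbb R^k$, $\ \sum_{j\in\mathbb Z^k}|H_d(j+z)-H(j+z)|\le\delta$.

*Proof:* First let $k=1$. The $p$th derivative of $K_1$ is $a^{-p}$ times a $p$-fold difference of a triangular density of height $1/a$. It is continuous and bounded by $(2/a)^p/a$.

Expand $u\mapsto K_1(z-u)$ to degree $q$ about the midpoint of $(-1,q]$. On that interval the remainder is at most
$$\frac{(2/a)^p}{a}\cdot\frac{(p/2)^p}{p!}\le\frac{(3/a)^p}{a}.$$
By Lemma 1, the Taylor polynomial has the same expectation at $\Delta(d)$ and at $\Delta(0)$. Thus $|H_d-H|\le2(3/a)^p/a$ everywhere.

Both functions vanish outside $[-w-1,w+q]$, which contains at most $(2p+3)a$ points of any translate of $\mathbb Z$. The sum is therefore at most $(4p+6)(3/a)^p\le(30/a)^p$.

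For general $k$, $H_d$ and $H$ are products of $k$ nonnegative factors, each summing to 1 on every translate of $\mathbb Z$. Replace the factors one at a time. ∎

**Lemma 3:** For every feasible policy $\pi$ with $l(\pi)<\infty$, there is $y\ge0$ such that $f_e(y)=f_e(\pi)$ for all $e$ and
$$\mathrm{exc}(y)\le\mathrm{loss}(\pi)+\delta\,l(\pi).$$

*Proof:* Let $\mu_e(A)$ be the expected number of times that $\pi$ selects $e$ at a level in $A$. This measure is supported on $B(e)$ and has mass $f_e(\pi)$. Set
$$y(e,i)=\int K(i-x)\,\mu_e(dx).$$
This vanishes unless $i$ is within $w$ of $B(e)$, and (2) gives $f_e(y)=f_e(\pi)$.

For $v\ne t$, let $\alpha_v(A)$ be the expected number of visits to $v$ at a level in $A$, and let $\beta_v=\sum_{e\text{ leaving }v}\mu_e$. Every visit ends in a departure or a drop. The measures $\alpha_v-\beta_v$ are therefore nonnegative, and their masses sum to $\mathrm{loss}(\pi)$. By (4),
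$$\mathrm{out}(v,j)=\int H(j-x)\,\beta_v(dx),$$
$$\mathrm{in}(v,j)=\mathbf 1_{v=s}H(j-x_0)+\sum_e\int\mathbb E\big[\mathbf 1_{h(e)=v}H_{d(e)}(j-x-d(e))\big]\,\mu_e(dx).$$

Replace $H_{d(e)}$ by $H$ in the last line. The outcome of a crossing is independent of the past, so the result is $\int H(j-x)\,\alpha_v(dx)$. By Lemma 2, the absolute changes, summed over $v$ and $j$, total at most $\delta\,l(\pi)$. Finally, since $H$ satisfies (2),
$$\sum_{v\ne t}\sum_j\int H(j-x)\,(\alpha_v-\beta_v)(dx)=\mathrm{loss}(\pi),$$
and every term in this sum is nonnegative. ∎

## IV. ROUTING WITH A PATH OFFSET

We now turn a solution of (3) into a policy. The policy rounds nothing along the way. It draws one random offset at the source, adds it to the true level for the whole route, and follows a smoothed version of $y$.

The shifted level lives in a set $\Lambda$. In general, $\Lambda=\mathbb R^k$ with Lebesgue measure. For an explicit instance, we use $\Lambda=D^{-1}\mathbb Z^k$ with mass $D^{-k}$ at each point, where $D$ is a common denominator of the increments. Integrals and densities in this section refer to $\Lambda$.

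In both cases, the measure is invariant under the increments, and an integral is an average of sums over translates of $\mathbb Z^k$. Hence $K$ and $H$ have integral 1, and $\int|H_d-H|\le\delta$ by Lemma 2. Define
$$S(z)=\sum_iK(i-x_0)H(z-i),\qquad F_e(z)=\sum_iy(e,i)H(z-i),$$
$$F_v(z)=\sum_{e\text{ leaving }v}F_e(z),\qquad I_v(z)=\mathbf 1_{v=s}S(z)+\sum_e\mathbb E\big[\mathbf 1_{h(e)=v}F_e(z-d(e))\big].$$
Then $S$ is a probability density and $\int F_e=f_e(y)$. The higher-order discretization algorithm (HDA) is given below, with the convention $0/0=0$.

```
Route(y)
1.  draw z with density S;  v := s
2.  while v ≠ t do
3.      select one link e leaving v, each with probability
            F_e(z) / max{ I_v(z), F_v(z) }
4.      if no link is selected then drop the packet and stop
5.      cross e and observe (h(e), d(e))
6.      v := h(e);  z := z + d(e)

HDA(q, a, λ)
7.  solve program (3)
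8.  if it has no solution then report "no admissible policy"
9.  else return Route(y) for an optimal solution y
```

**Lemma 4:** Suppose that $\varepsilon\lambda\ge8pa$. For every $y\ge0$, the policy $\hat\pi=\mathrm{Route}(y)$ is $\varepsilon$-feasible, satisfies $f_e(\hat\pi)\le f_e(y)$ for all $e$, and has
$$\mathrm{loss}(\hat\pi)\le\mathrm{exc}(y)+\delta\sum_ef_e(y).$$

*Proof:* The difference between $z$ and the true level is fixed in line 1, and its norm is at most $2w+p$. Link $e$ is selected only if $F_e(z)>0$, which places $z$ within $2w+p$ of $B(e)$. The true level is then within $4w+2p\le8pa\le\varepsilon\lambda$ of $B(e)$.

The pair $(v,z)$ is a Markov chain. Let $\sigma_e(z)$ be the probability in line 3. Let $g_v^\tau$ be the density of the expected number of visits to $(v,z)$ at times $0,\dots,\tau$. Then $g_v^0=\mathbf 1_{v=s}S\le I_v$, and
$$g_v^{\tau+1}(z)=\mathbf 1_{v=s}S(z)+\sum_e\mathbb E\big[\mathbf 1_{h(e)=v}\,(g^\tau_{\mathrm{tail}(e)}\sigma_e)(z-d(e))\big].$$
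Since $I_{\mathrm{tail}(e)}\sigma_e\le F_e$, induction gives $g_v^\tau\le I_v$. The increasing limit $g_v$ obeys the same bound, so
$$f_e(\hat\pi)=\int g_{\mathrm{tail}(e)}\,\sigma_e\le\int F_e=f_e(y).$$
In particular, the process ends with probability one.

The density of drops at $v\ne t$ is $g_v\big(1-\sum_{e\text{ leaving }v}\sigma_e\big)$. It is zero where $I_v\le F_v$, and at most $I_v-F_v$ elsewhere. Therefore
$$\mathrm{loss}(\hat\pi)\le\sum_{v\ne t}\int(I_v-F_v)^+. \tag{6}$$

By (5), $F_v(z)=\sum_j\mathrm{out}(v,j)K(z-j)$. Put $J_v(z)=\sum_j\mathrm{in}(v,j)K(z-j)$. Again by (5),
$$J_v(z)-I_v(z)=\sum_{e,i}y(e,i)\,\mathbb E\big[\mathbf 1_{h(e)=v}\,(H_{d(e)}-H)(z-i-d(e))\big].$$
It follows that $\sum_v\int|J_v-I_v|\le\delta\sum_ef_e(y)$. Because $K$ is a probability density, we also have $\sum_{v\ne t}\int(J_v-F_v)^+\le\mathrm{exc}(y)$. Substituting these two bounds in (6) completes the proof. ∎

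**Theorem 1:** Let $q\ge0$ and $p=q+1$, and let $a$ and $\lambda$ be integers with
$$a\ge30\,(2kL/\eta)^{1/p},\qquad\lambda\ge8pa/\varepsilon .$$
For arbitrary link distributions and nonnegative costs, HDA returns an $(\varepsilon,\eta)$-approximation or correctly reports that no admissible policy exists.

*Proof:* The choice of $a$ gives $\delta L\le\eta/2$. By Lemma 3, every admissible policy yields a solution of (3) of the same cost. Thus the report in line 8 is correct, and an optimal $y$ costs no more than any admissible policy.

By Lemma 4, Route$(y)$ is $\varepsilon$-feasible, has expected length at most $L$, and has loss at most $\rho+\eta/2+\delta L\le\rho+\eta$. Since costs are nonnegative, its cost is at most that of $y$. ∎

Lemmas 3 and 4 control each link separately. Any number of further constraints $\sum_eb_ef_e\le b$ with all $b_e\ge0$ can therefore be added to both the problem and (3), and the returned policy meets them exactly. Bounds on the expected load of individual links are an example.

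**Theorem 2:** For an explicit instance with nonnegative costs and encoding length $N$, HDA can be run with
$$\lambda=O\big(\varepsilon^{-1}\log(2kL/\eta)\big).$$
In deterministic time $N^{O(1)}\lambda^{O(k)}$, it returns an $(\varepsilon,\eta)$-approximation or correctly reports that no admissible policy exists. The same bound holds for the size of the returned policy and for the expected time of each routing decision.

*Proof:* Apply Theorem 1 with $p=\lceil\log_2(2kL/\eta)\rceil$, $a=60$ and $\lambda=\lceil480p/\varepsilon\rceil$. For every integer $b\ge1$,
$$\Pr[U_1+\dots+U_b<u]=\frac1{b!}\sum_{j=0}^b(-1)^j\binom bj\big((u-j)^+\big)^b .$$
This formula and its derivative evaluate $P_d$ and $K$ exactly at rational arguments in polynomial time. They also evaluate $H(z)=\sum_jP_0(0,j)K(z-j)$. Hence (3) has encoding length $N^{O(1)}\lambda^{O(k)}$, and a polynomial-time linear programming algorithm [17] finds a rational optimum within the stated time.

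The denominator $D$ has polynomially many bits. Since $S$ sums to 1 on every translate of $\mathbb Z^k$, line 1 can choose one of the $D^k$ translates uniformly and then choose among $O(\lambda)^k$ points with rational probabilities. Thereafter $z$ stays in $D^{-1}\mathbb Z^k$ and has norm $O(\lambda)$, so its encoding length remains bounded. The probabilities in line 3 are rationals computable within the stated time, and they can be sampled with fair coins in expected polynomial time. ∎

## V. ANALYSIS

For fixed $q$, $k$, $\varepsilon$ and $\eta$, Theorem 1 uses $\lambda=O(L^{1/(q+1)})$. This gives $L$ for RTF, $\sqrt L$ for RR, and then $L^{1/3},L^{1/4},\dots$. None of these exponents can be lowered for program (3), because the first unmatched moment accumulates along a path.

**Theorem 3:** For each $q\ge0$ there is $\gamma>0$ with the following property. Let $a\ge1$, $L\ge2$ and $\lambda$ be integers with $8pa\le\lambda<\gamma L^{1/p}$. Then some instance with $k=1$, deterministic links and $\rho=0$ has an admissible policy, while its program of order $q$ has no solution for any $\eta\le1/2$.

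*Proof:* By Lemma 1 and right-continuity, there is a rational $\theta\in(0,1)$ with
$$\kappa=\mathbb E\,\Delta(\theta)^p-\mathbb E\,\Delta(0)^p\ne0 .$$
Let $x_\tau$ be the fractional part of $\tau\theta$. Take a chain $s=v_0,\dots,v_L=t$ in which the link leaving $v_\tau$ has increment $x_{\tau+1}-x_\tau$ and window $[0,\lambda]$. Following the chain is admissible, and every increment equals $\theta$ modulo 1.

Suppose that $y$ satisfies the constraints of (3), so that $\mathrm{exc}(y)\le1/4$. Let $y_\tau$ be its restriction to the link leaving $v_\tau$, and let $f_\tau$ be the mass of $y_\tau$. Put $E_\tau=\mathrm{in}(v_\tau,\cdot)-\mathrm{out}(v_\tau,\cdot)$, and let $\|\cdot\|$ denote the sum of absolute values.

The entries of $E_0,\dots,E_\tau$ sum to $1-f_\tau$, so $f_\tau\ge3/4$ for all $\tau$. Since $\sum_\tau f_\tau\le L$, some $T$ with $\lfloor L/2\rfloor\le T<L$ has $f_T\le2$. Hence
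$$\sum_{\tau\le T}\|E_\tau\|=2\sum_{\tau\le T}\|E_\tau^+\|-(1-f_T)\le\frac32. \tag{7}$$

Let $Y_\tau$ be the probability law $y_\tau/f_\tau$ translated by $-x_\tau$. Let $A$ and $A'$ be the laws of $\Delta(0)$ and $\Delta(\theta)$. For $\tau\ge1$, normalize $\mathrm{in}(v_\tau,\cdot)$ and $\mathrm{out}(v_\tau,\cdot)$, and translate both by $-x_\tau$. The results are the convolutions $Y_{\tau-1}*A'$ and $Y_\tau*A$. Both masses were at least $3/4$, so
$$\|Y_{\tau-1}*A'-Y_\tau*A\|\le3\|E_\tau\|. \tag{8}$$

All these laws are supported in $[-2\lambda,2\lambda]$. Let $\chi$ denote the $p$th cumulant. It is additive under convolution and homogeneous of degree $p$ under scaling, and it equals the $p$th moment plus a polynomial in the lower moments. Lemma 1 thus gives $\chi(A')-\chi(A)=\kappa$. Scaling to $[-1,1]$ also shows that
$$|\chi(Y)-\chi(Y')|\le C\lambda^p\|Y-Y'\|$$
for laws on $[-2\lambda,2\lambda]$, where $C$ depends only on $p$. From (8),
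$$|\chi(Y_{\tau-1})+\kappa-\chi(Y_\tau)|\le3C\lambda^p\|E_\tau\| .$$
Summing over $\tau=1,\dots,T$ and using (7), we obtain
$$T|\kappa|\le|\chi(Y_T)-\chi(Y_0)|+\tfrac92C\lambda^p\le7C\lambda^p .$$
Since $T\ge L/3$, this contradicts $\lambda<\gamma L^{1/p}$ for $\gamma=(|\kappa|/(21C))^{1/p}$. ∎

Theorem 2 is polynomial in $\log L$ and $\log(1/\eta)$. The same should not be expected of $\log(1/\varepsilon)$, for any algorithm.

**Theorem 4:** Unless P = PSPACE, no algorithm solves the $(\varepsilon,\eta)$-approximation problem in time polynomial in $N$ and $\log(1/\varepsilon)$. This holds even for $k=1$, deterministic links, $\rho=0$ and $\eta=1/2$.

*Proof:* A bounded one-counter automaton has $n$ locations and an integer counter in $[0,b]$, initially zero. Its transitions have integer increments and interval guards, all written in binary. Deciding whether it can reach a given location with a given counter value is PSPACE-complete [6, Corollary 10].

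Work in the original units, with $r=b$ and $x_0=0$. Make each transition a link whose window is the interval of counter values at which it is enabled, omitting transitions that are never enabled. Add a link from the target location to a new node $t$, with the target value as its window. Set $L=n(b+1)$ and $\varepsilon=1/(2b)$.

If the target is reachable, a shortest run repeats no configuration and gives an admissible policy, so the algorithm must return a policy. Conversely, all levels are integers and $\varepsilon r<1$, so any returned policy is feasible. It reaches $t$ with probability at least $1/2$, and the target is therefore reachable. ∎

## VI. CONCLUSION

Round to floor and randomized discretization are the cases $q=0$ and $q=1$ of one construction, whose grid size grows as $L^{1/(q+1)}$. Higher orders become usable when arriving and departing flow are both rounded and the policy is recovered with a single random offset. For a fixed number of random signed metrics, this gives an $(\varepsilon,\eta)$-approximation in time polylogarithmic in the expected route length.

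The results are worst-case bounds. We have not optimized the constants or run simulations. We do not know whether the extra loss $\eta$ can be removed, or whether the linear program can be replaced by a combinatorial algorithm.
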